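# SEQUENTIAL TESTING IN Q-FUNCTION SPACE WITHOUT LINEARITY, MIXING OR THE MARKOV PROPERTY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Certifying an optimal policy from one trajectory amounts to rejecting every Q-function that recommends something else. The recent TQS algorithm does so in about $\log(1/\delta)/\Gamma^\star$ steps, provided the environment is a finite, exactly linear MDP that mixes under every policy. We remove these conditions and determine the optimal constant. The state space may be any compact metric space, the candidates any compact class of continuous Q-functions, and the Bellman equation need only hold up to a known tolerance. An adaptive adversary chooses every reward and transition law from an unknown convex set $\mathcal U$, and so influences where the learner can go. We give one algorithm whose worst-case expected sample complexity is $(1+o(1))\log(1/\delta)/\Gamma(\mathcal U)$ for every $\mathcal U$, where $\Gamma(\mathcal U)$ is defined by a robust Bellman operator. We prove a matching lower bound. In the setting of TQS, $\Gamma\ge\Gamma^\star$, and the ratio is unbounded. We also show that the usual likelihood-ratio stopping rule can lose a factor logarithmic in the number of states, whatever the sampling rule.

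## 1 INTRODUCTION

This paper concerns best-policy identification along a single trajectory. A learner acts in an unknown discounted environment, decides when to stop, and must name the optimal policy with probability at least $1-\delta$. We ask how many interactions this takes, and how little must be assumed about the environment.

The TQS algorithm of Anonymous (2027) treats the task as a test between candidate optimal Q-functions. Its main guarantee (Theorems 2–4 there) is that the evidence against all alternatives grows at the rate

$$\Gamma^\star=\sup_{\omega\in\Omega}\ \inf_{\theta\in\mathrm{Alt}}\ \frac1{2\sigma^2}\int e_\theta^2\,d\omega,\tag{1}$$

so that $\limsup_{\delta\downarrow0}\mathbb E[\tau_\delta]/\log(1/\delta)\le1/\Gamma^\star$. Here $\Omega$ is the set of stationary state-action laws and $e_\theta$ is the mean Bellman residual of the linear candidate $Q_\theta$. For rewards in $[-1,1]$, $\sigma=1/(1-\gamma)$. That paper gives no matching lower bound on sample complexity.

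The hypothesis under test is only that a Bellman residual is conditionally centered. This makes sense for nonlinear classes, hidden variables and drifting dynamics. The proof of (1), however, needs a fixed finite linear MDP in which every policy is irreducible and mixes quickly. It uses forced exploration to identify a leader, an explorer that competes with stationary policies under a fixed kernel, and a score that pools all observations.

We replace all three components. Gibbs weights are placed on *pairs* of conflicting candidates, so no leader has to be estimated. The explorer is a delayed Q-learner, which secures the value of a game against the environment. Evidence is computed on short batches and then added.

We make three contributions. First, we prove evidence-growth and sample-complexity guarantees without linearity, finiteness, stationarity, the Markov property, irreducibility or mixing (Theorems 2 and 4). Second, we show that the resulting constant is exact (Theorem 5). It recovers the TQS bound and extends it to adversarially misspecified linear MDPs on arbitrary state spaces (Corollary 6). Third, we show that pooled likelihood ratios cannot attain this constant (Proposition 7).

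### 1.1 Related work

**Policy identification.** The closest work is Anonymous (2027), from which we take the test in Q-function space and the pairing of Gibbs challengers with an online explorer. That design builds on Chernoff (1959), Garivier & Kaufmann (2016) and Degenne et al. (2019). Al Marjani et al. (2021) give the single-trajectory lower bound for tabular MDPs and attain a relaxation of it. Wagenmaker & Jamieson (2022) give instance-dependent bounds for linear MDPs. Exact constants are known for episodic tabular MDPs (Kone & Jamieson, 2026), general bandit models (Degenne & Serré, 2026) and uncontrolled Markov chains (Sethi et al., 2026). All of these assume a fixed law of the environment.

**Adversarial environments.** In passive binary testing between convex sets, an adaptive adversary is no worse than the hardest i.i.d. pair (Brandão et al., 2020). Modak et al. (2025) study the sequential version. Neither involves navigation. Our environment model is that of robust MDPs (Iyengar, 2005). Tian et al. (2021) and Appel & Kosoy (2025) bound regret in episodic versions of it. We know of no published identification constant, exact or asymptotically exact, for adversarial transitions.

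**Borrowed techniques.** Our bets come from the dual formula of Honda & Takemura (2010) and from testing by betting (Waudby-Smith & Ramdas, 2024). Weighting conflicting pairs follows Golovin et al. (2010). The explorer combines delayed Q-learning (Strehl et al., 2006) with a discounted approximation of average reward (Wei et al., 2020). That optimism secures a maximin value is the principle of Tian et al. (2021). Adapting to an unknown convex restriction of the opponent, with a slow outer learner and a fast inner one, follows work on opportunistic approachability (Bernstein et al., 2014; Marinov et al., 2026). Lemma 13 is a semicontinuous analogue of the maximin theorem of Gaubert & Vigeral (2012).

## 2 Formal setting

Let $\mathcal S$ be a compact metric space and $\mathcal A$ a finite set. The actions available at $s$ form a nonempty subset of $\mathcal A$ that is locally constant in $s$; we suppress it from the notation. Let $\mathcal X$ be the set of state-action pairs and $\mathcal Y=[-1,1]\times\mathcal S$. At round $t$ the learner is in $s_t$, chooses $a_t$, and observes $y_t=(R_t,s_{t+1})$. Write $x_t=(s_t,a_t)$.

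Let $\mathcal G_t$ be the σ-field generated by the past, $x_t$, and any hidden variables of the environment so far. An *environment* specifies $s_1$ and the conditional laws $p_t$ of $y_t$ given $\mathcal G_t$. It is an *MDP* if $p_t=P_{x_t}$ for a Borel kernel $P$.

**Candidates.** The learner knows $\gamma\in[0,1)$, a tolerance $\kappa\ge0$, and a class $\mathcal Q$ of continuous functions on $\mathcal X$. The class is compact in the supremum norm and bounded by $\sigma=1/(1-\gamma)$. Put $V_Q(s)=\max_aQ(s,a)$ and

$$Z_Q(x,(r,s'))=\frac{r+\gamma V_Q(s')-Q(x)}{2\sigma},\qquad z_Q^\pm(x)=\min_y\big(\pm Z_Q(x,y)\big).$$

Then $|Z_Q|\le1$, and $Z_Q(x,\cdot)$ has oscillation at most $1$. An environment is *consistent* with $Q$ if $|\mathbb E[Z_Q(x_t,y_t)\mid\mathcal G_t]|\le\kappa$ for all $t$, whatever the learner does. We assume $z^\pm_Q\le\kappa$ for all $Q\in\mathcal Q$. This closed condition says that the constraint can be met at every pair.

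For any history-dependent policy, telescoping gives

$$\mathbb E\sum_t\gamma^{t-1}R_t=\mathbb EV_Q(s_1)+\mathbb E\sum_t\gamma^{t-1}\big[2\sigma Z_Q(x_t,y_t)-V_Q(s_t)+Q(x_t)\big].$$

So in a consistent environment, a greedy policy of $Q$ is within $4\sigma^2\kappa$ of the best history-dependent policy. It is optimal when $\kappa=0$.

**Definition 1 (δ-correctness).** An algorithm with stopping time $\tau$ and recommendation $\hat\pi$ is *δ-correct* if $\mathbb P(\tau<\infty,\ \hat\pi\notin\mathrm{Greedy}(Q))\le\delta$ for every $Q\in\mathcal Q$ and every environment consistent with $Q$.

**Uncertainty sets.** An *uncertainty set* is a closed set $\mathcal U\subseteq\mathcal X\times\Delta(\mathcal Y)$ whose sections $\mathcal U(x)$ are nonempty and convex. Let $\mathrm{Env}(\mathcal U)$ contain all environments, with any initial state, such that $p_t\in\mathcal U(x_t)$ for all $t$. The learner does not know $\mathcal U$. Singleton sections describe one MDP.

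**Further notation.** $\Delta(\cdot)$ denotes Borel probability measures with the weak topology, and $pf=\int f\,dp$. For a function $v$ on $\mathcal S$, $pv$ is the mean of $v$ at the next state. We write $\mathrm{kl}$ for binary relative entropy.

## 3 Local sequential testing in Q-function space

This section describes our algorithm, LTQS, whose pseudocode is Algorithm 1.

### 3.1 Conflicting candidates

Two candidates *conflict* if they have no greedy policy in common. We assume that some pair conflicts. For each $n\in\{1,2,4,\dots\}$, fix three objects:

- the grid $\Lambda_n=\{j/n:\ j\in\mathbb Z,\ |j|\le n^2\}$;
- a finite Borel partition $\mathcal C_n$ of $\mathcal S$ into cells of diameter at most $1/n$, on each of which the available actions are constant;
- a finite set $\mathcal N_n$ of conflicting pairs that approximates every conflicting pair within $n^{-2}$ in both coordinates.

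Phase $k\ge0$ consists of the rounds $2^k\le t<2^{k+1}$. It uses $m=2^{\lfloor k/3\rfloor}$ and is split into *epochs* of length $L=m^2$. Its resolution $n$ is the largest power of two with

$$n^2\max\{|\mathcal C_n||\mathcal A|,\ \log|\mathcal N_n|\}\le m,\tag{2}$$

or $n=1$ if there is none. Thus $n\to\infty$ with $k$. Set $G=2\log(1+n)$, and write $[s]$ for the cell containing $s$.

Within an epoch, the visits to each cell-action pair are grouped in order into *batches* of $m$ rounds. The last batch of a pair may be incomplete.

### 3.2 Bellman residuals as local evidence

For $\lambda\ge0$ define the logarithmic bets

$$f_{Q,\pm\lambda}(x,y)=\log\frac{1+\lambda\,(\pm Z_Q(x,y)-z_Q^\pm(x))}{1+\lambda\,(\kappa-z_Q^\pm(x))}.$$

They are jointly continuous, and $f_{Q,0}=0$. The numerator and denominator are at least $1$, and $\|Z_Q-Z_{Q'}\|_\infty\le\frac12\|Q-Q'\|_\infty$. Hence, for $\lambda\in\mathbb R$,

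$$f_{Q,\lambda}\le\log(1+|\lambda|),\qquad |f_{Q,\lambda}-f_{Q',\lambda}|\le2|\lambda|\,\|Q-Q'\|_\infty.\tag{3}$$

The score of a batch $I$, the total score and the penalty are

$$S_I(Q)=\max_{\lambda\in\Lambda_n}\sum_{u\in I}f_{Q,\lambda}(x_u,y_u)\ge0,\qquad S_t(Q)=\sum_IS_I(Q),\qquad \mathrm{pen}_t=\sum_I\log|\Lambda_n|.$$

The sums run over all batches as they stand after round $t$, each with the resolution of its phase. Under (2), an epoch has at most $2m$ batches and $|\Lambda_n|\le2m+1$. So $\mathrm{pen}_t=O(t^{2/3}\log t)$ deterministically.

LTQS stops at the first time $\tau_\delta$ at which the members of

$$C_t(\delta)=\{Q\in\mathcal Q:\ S_t(Q)\le\log(1/\delta)+\mathrm{pen}_t\}$$

have a common greedy policy, and it returns such a policy.

### 3.3 Gibbs weights and exploration control

Let $\Delta_j(Q,Q')\in[0,GL]$ be the sum of $S_I(Q)+S_I(Q')$ over the batches of epoch $j$. Epoch $j$ of a phase uses the Gibbs law

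$$w_j(Q,Q')\propto\exp\Big(-\eta\sum_{i<j}\Delta_i(Q,Q')\Big)\quad\text{on }\mathcal N_n,\qquad\eta=\frac1{nGL},\tag{4}$$

where $i$ ranges over the earlier epochs of that phase. A completed batch earns the exploration reward

$$r_I=\frac1m\sum_{(Q,Q')}w_j(Q,Q')\,[S_I(Q)+S_I(Q')]\in[0,G].$$

**Algorithm 1: LTQS.** At the start of each epoch, compute $w_j$ and set $W\equiv G$ on cell-action pairs. In each round $u$ of the epoch:

1. Play $a_u\in\arg\max_aW([s_u],a)$ and observe $y_u$.
2. Record $b'_u=\max_aW([s_{u+1}],a)$.
3. If round $u$ completes a batch $I$, set
$$W([s_u],a_u)\leftarrow\frac{r_I}n+\Big(1-\frac1n\Big)\frac1m\sum_{i\in I}b'_i.$$
4. Stop if the members of $C_u(\delta)$ have a common greedy policy.

## 4 Theory

**Assumption A.** Some $Q^\star\in\mathcal Q$ has a unique greedy policy $\pi^\star$ and satisfies $|pZ_{Q^\star}(x,\cdot)|\le\kappa$ for all $(x,p)\in\mathcal U$.

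Let $\mathrm{Alt}=\{Q\in\mathcal Q:\pi^\star\notin\mathrm{Greedy}(Q)\}$, and let $\mathcal B$ be its closure. We take it to be nonempty, since otherwise no observation is needed. Define

$$K(x,p,Q)=\sup_{\lambda\in\mathbb R}pf_{Q,\lambda}(x,\cdot),\qquad \ell_q(x,p)=\int K(x,p,Q)\,q(dQ)\quad\text{for }q\in\Delta(\mathcal B).$$

Lemma 9 identifies $K$ with the smallest relative entropy from $p$ to a law allowed by $Q$. The robust Bellman operator with reward $\ell_q$, and the associated rate, are

$$T_qv(s)=\max_a\min_{p\in\mathcal U(s,a)}\big[\ell_q((s,a),p)+pv\big],\qquad \Gamma(\mathcal U)=\inf_{q\in\Delta(\mathcal B)}\ \sup_{v\in C(\mathcal S)}\ \min_{s}\,\big[T_qv(s)-v(s)\big].\tag{5}$$

For a single finite communicating MDP $P$, this reduces to the classical information rate (Appendix C.3):

$$\Gamma=\sup_{\omega\in\Omega}\min_{Q\in\mathcal B}\sum_x\omega(x)K(x,P_x,Q).\tag{6}$$

Write $\mathsf T(t)=\inf_{Q\in\mathrm{Alt}}S_t(Q)$.

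**Theorem 2 (Evidence growth).** *Under Assumption A, for every $0<g<\Gamma(\mathcal U)$ there are $c_1,c_2>0$ such that, in every environment of $\mathrm{Env}(\mathcal U)$, LTQS run without stopping satisfies*

$$\mathbb P\big(\mathsf T(t)-\mathrm{pen}_t\le gt\big)\le c_1\exp(-c_2t^{1/3})\qquad(t\ge1).$$

**Corollary 3 (Gibbs contraction).** *Let $\Pi_t(dQ)\propto e^{-S_t(Q)}\Pi_0(dQ)$, where the prior satisfies $\log\Pi_0(\|Q-Q^\star\|_\infty\le1/t)=o(t)$. Under the conditions of Theorem 2, $\liminf_t-t^{-1}\log\Pi_t(\mathrm{Alt})\ge\Gamma(\mathcal U)$ almost surely.*

**Theorem 4 (Correctness and expected sample complexity).** *LTQS is δ-correct. Under Assumption A, for every $0<g<\Gamma(\mathcal U)$ there is $C<\infty$ such that*

$$\sup_{\mathrm{Env}(\mathcal U)}\mathbb E[\tau_\delta]\le\frac{\log(1/\delta)}g+C\qquad\text{for all }\delta\in(0,1).$$

For the converse, call $\mathcal Q$ *nondegenerate* if $z_Q^\pm(x)<\kappa$ for all $Q$ and $x$. This holds if every candidate is the optimal Q-function of an MDP with mean rewards in $(-1,1)$. When $\kappa>0$, mean rewards in $[-1,1]$ suffice.

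**Theorem 5 (Matching lower bound).** *Suppose that Assumption A holds and $\mathcal Q$ is nondegenerate. There are an MDP $P$ with $P_x\in\mathcal U(x)$ and an initial state $s_0$ on which every δ-correct algorithm, for every $\delta<1/2$, satisfies*

$$\mathbb E[\tau]\ge\frac{\mathrm{kl}(1-\delta,\delta)}{\Gamma(\mathcal U)}.$$

*This holds even if correctness is required only in MDPs. If $P$ is finite and communicating with diameter $D$, it holds from every initial state after subtracting $D$. In particular, LTQS satisfies*

$$\lim_{\delta\downarrow0}\ \sup_{\mathrm{Env}(\mathcal U)}\frac{\mathbb E[\tau_\delta]}{\log(1/\delta)}=\frac1{\Gamma(\mathcal U)},$$

*and no δ-correct algorithm has a smaller limit.*

LTQS does not depend on $\mathcal U$, so it is optimal for all uncertainty sets at once. Taking singleton sections shows that its robustness has no first-order cost on a finite communicating MDP.

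To compare with TQS, let $M$ be a linear MDP on an arbitrary measurable state space, with bounded features. Suppose $Q^\star=Q_{\theta^\star}$ with $\theta^\star$ in a known compact set $\Theta$, and that its action gaps are bounded away from zero. Suppose also that one of the following holds:

- every stationary policy mixes, with total variation distance at most $C_{\rm mix}\rho^t$ after $t$ steps, as TQS assumes; then set $H=4C_{\rm mix}/(1-\rho)$;
- $M$ is finite and communicating with diameter $D$; then set $H=2D$.

**Corollary 6 (Misspecified linear MDPs).** *Let $\zeta\ge0$. Consider any environment whose conditional mean rewards stay within $2\zeta$ of those of $M$, and whose conditional next-state laws stay within total variation $\zeta$ of those of $M$. Run on the features with $\kappa=\zeta$, LTQS returns a policy other than $\pi^\star$ with probability at most $\delta$, and*

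$$\limsup_{\delta\downarrow0}\frac{\mathbb E[\tau_\delta]}{\log(1/\delta)}\le\frac1{\big(\sqrt{\Gamma^\star}-\sqrt8\,\zeta\big)_+^2-H\zeta}$$

*whenever the denominator is positive.*

The case $\zeta=0$ is the sample-complexity bound of TQS. The exact constant can be far smaller: on any one-state MDP with $\kappa=0$, (6) and Lemma 9(b) give $\Gamma\ge\Gamma^\star/(1-\gamma)^2$.

## 5 Examples

**Drift can block navigation.** Take $\gamma=0$ and three states, with candidates that differ only at state 2. Let two MDPs have the same rewards and action-independent transitions. The first moves $0\to1$, $1\to2$, $2\to0$. The second moves $0\to2$, $1\to0$, $2\to0$. Every fixed mixture of the two reaches state 2 within two steps with probability at least $3/4$. Yet alternating them from state 0, on a schedule fixed in advance, never reaches it. So the hardest mixture of the models in play does not determine the cost of drift. The operator in (5) accounts for this by minimizing separately at each pair.

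**Pooling loses information.** On a finite state space, let $N_t(x)$ be the number of visits to $x$ and $\hat p_{t,x}$ the empirical law there. The generalized likelihood ratio of $Q$ is

$$\mathsf L_t(Q)=\sum_xN_t(x)\,K(x,\hat p_{t,x},Q).$$

Call an algorithm *pooled* if it stops only when the candidates with $\mathsf L_t(Q)\le\log(1/\delta)$ have a common greedy policy. This covers Chernoff's rule with any threshold of at least $\log(1/\delta)$.

**Proposition 7.** *For every $l\ge1$ there is an instance with $4^l+1$ states and $\Gamma(\mathcal U)>0$, satisfying the conditions of Theorem 5, on which every pooled algorithm has*

$$\liminf_{\delta\downarrow0}\ \sup_{\mathrm{Env}(\mathcal U)}\frac{\mathbb E[\tau]}{\log(1/\delta)}\ge\frac l{96}\cdot\frac1{\Gamma(\mathcal U)}.$$

## 6 Discussion and Perspectives

An approximate Bellman equation is enough to identify a policy at the optimal rate, even against adversarial dynamics. Several limits remain. The result is first-order in $\log(1/\delta)$, and its additive constant comes from compactness. LTQS enumerates a net, so it is not computationally efficient, and we give no analogue of the sampling-based stopping rule of TQS.

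Optimality refers to Definition 1. A learner promised exactly linear dynamics, or a favorable initial state in a non-communicating environment, may be faster. Finally, like the analysis of TQS, ours needs a unique greedy policy. We leave open the optimal constant when several answers are correct.

## A Bellman residuals, calibration, and duality

### A.1 Conventions

We use two standard facts about lower semicontinuous (l.s.c.) functions, which may take the value $+\infty$.

**(F1)** If l.s.c. functions $\varphi_i$ increase to $\varphi$ on a compact space, then $\min\varphi_i\uparrow\min\varphi$. This follows by intersecting the nested compact sets $\{\varphi_i\le\sup_j\min\varphi_j\}$.

**(F2)** (Bertsekas & Shreve, 1978, Proposition 7.33.) Let $A$ be metrizable and $B$ compact metrizable. Let $E\subseteq A\times B$ be closed with nonempty sections $E_a$, and let $\varphi$ be l.s.c. on $E$. Then $a\mapsto\min_{b\in E_a}\varphi(a,b)$ is l.s.c., and a minimizer can be chosen as a Borel function of $a$.

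Let $K_n(x,p,Q)=\max_{\lambda\in\Lambda_n}pf_{Q,\lambda}(x,\cdot)$. These functions are continuous and nonnegative. They increase to $K$, because the grids are nested with dense union. Hence $\ell_q(x,p)$ is jointly l.s.c. in $(q,x,p)$.

### A.2 Calibration

The definition of the bets gives

$$p\,e^{f_{Q,\lambda}(x,\cdot)}\le1\qquad\text{whenever }|pZ_Q(x,\cdot)|\le\kappa.\tag{7}$$

**Lemma 8.** *In an environment consistent with $Q$, $\mathbb P(\exists t:\ S_t(Q)>\beta+\mathrm{pen}_t)\le e^{-\beta}$ for every $\beta>0$.*

*Proof.* Let $M_t$ be the product, over the batches as they stand after round $t$, of

$$\frac1{|\Lambda_n|}\sum_{\lambda\in\Lambda_n}\exp\sum_{u\in I}f_{Q,\lambda}(x_u,y_u).$$

The batch receiving round $t$ is $\mathcal G_t$-measurable. So $M_t/M_{t-1}$ is a $\mathcal G_t$-measurable convex combination of the variables $e^{f_{Q,\lambda}(x_t,y_t)}$. By (7), $M_t$ is a nonnegative supermartingale with $M_0=1$. Since $\log M_t\ge S_t(Q)-\mathrm{pen}_t$, Ville's inequality gives the claim. □

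### A.3 The divergence

**Lemma 9.** *Fix $x,p,Q$, and write $Z=Z_Q(x,\cdot)$ and $K=K(x,p,Q)$.*

*(a) $K\le\mathrm{KL}(p\|p')$ for every $p'$ with $|p'Z|\le\kappa$.*

*(b) If $Z$ has oscillation at most $w$, then $K\ge2(|pZ|-\kappa)_+^2/w^2$.*

*(c) If $z_Q^\pm(x)<\kappa$, then some $p'$ attains equality in (a).*

*Proof.* Part (a) follows from (7) and the variational inequality $pf\le\mathrm{KL}(p\|p')+\log p'e^f$. If $|pZ|\le\kappa$, then $K=0$, and (b) and (c) hold with $p'=p$. By symmetry, assume $pZ>\kappa$. Put $z=\min Z$ and $c=\kappa-z\ge0$.

(b) Let $U=(Z-z)/w\in[0,1]$, $a=pU$ and $b=c/w<a$. Take $\lambda=(e^\xi-1)/w$ with $\xi=4(a-b)$. Concavity gives $\log(1+(e^\xi-1)U)\ge\xi U$. Hoeffding's lemma gives $\log(1+(e^\xi-1)b)\le\xi b+\xi^2/8$. Hence $K\ge2(a-b)^2$.

(c) Now $c>0$. For $\lambda\ge0$ we have $e^{f_{Q,\lambda}}=1+\mu(Z-\kappa)$, where $\mu=\lambda/(1+\lambda c)$ ranges over $[0,1/c)$. The function $\psi(\mu)=p\log(1+\mu(Z-\kappa))$ is concave and upper semicontinuous on $[0,1/c]$, with $\psi'(0)>0$. It therefore has a maximizer $\mu>0$, and $\psi(\mu)\le K$ by concavity.

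Put $E=1+\mu(Z-\kappa)$, which is positive $p$-almost surely, and $\alpha=1-p(1/E)$. The left derivative of $\psi$ at $\mu$ is $p[(Z-\kappa)/E]=\alpha/\mu$. So $\alpha\ge0$, and $\alpha=0$ unless $\mu=1/c$. Let $y_0$ minimize $Z$, and set $p'=E^{-1}p+\alpha\delta_{y_0}$. This is a probability measure with $p'(Z-\kappa)=\alpha/\mu-\alpha c=0$ and $\mathrm{KL}(p\|p')\le p\log E\le K$. □

## B Information accumulation

We first turn (5) into an inequality that survives discretization and averaging over a batch. We then show that the explorer collects the corresponding reward, and that the Gibbs weights spread it over all alternatives. Write $\Gamma=\Gamma(\mathcal U)$.

### B.1 Uniform certificates

**Lemma 10.** *Let $g<\Gamma$. There are a finite set $\mathcal V$ of continuous nonpositive functions and a power of two $n_0$ with the following property. For every $q\in\Delta(\mathcal B)$ there is $v\in\mathcal V$ such that every state $s$ has an action $a$ with*

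$$\int\max_{\lambda\in\Lambda_{n_0}}\frac1m\sum_{i=1}^mp_if_{Q,\lambda}((s_i,a),\cdot)\,q(dQ)+\frac1m\sum_{i=1}^mp_iv>g+v(s)\tag{8}$$

*for all $m\ge1$, all $s_i$ within distance $1/n_0$ of $s$, and all $p_i\in\mathcal U(s_i,a)$.*

*Proof.* Fix $q^0\in\Delta(\mathcal B)$. By (5) there is a continuous $v$ with $T_{q^0}v>g+v$ everywhere. Subtracting a constant, we may assume $v\le0$. We claim that this $v$ works, with some $n_0$, for all $q$ in a neighborhood of $q^0$.

Suppose not. Then there are $q^k\to q^0$, $n_k\to\infty$ and states $s^k$ at which (8), with $n_k$ in place of $n_0$, fails for every action. Pass to a subsequence with $s^k\to s$, and let $a$ attain the maximum in $T_{q^0}v(s)$. For large $k$, let

$$\nu_k=\frac1m\sum_i\delta_{(s_i,a)}\otimes p_i$$

be built from data that violate (8) for this action. Along a further subsequence, $\nu_k\to\delta_{(s,a)}\otimes p$ for some $p$.

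For every continuous $\varphi$ on $\mathcal Y$, the function $x\mapsto\max_{p'\in\mathcal U(x)}p'\varphi$ is upper semicontinuous by (F2). Hence $p\varphi\le\max_{p'\in\mathcal U(s,a)}p'\varphi$. Since $\mathcal U(s,a)$ is convex and compact, the separation theorem gives $p\in\mathcal U(s,a)$.

For fixed $n$, the map $(\nu,q)\mapsto\int\max_{\lambda\in\Lambda_n}\nu f_{Q,\lambda}\,q(dQ)$ is continuous, and $\Lambda_n\subseteq\Lambda_{n_k}$ eventually. Therefore

$$\int K_n((s,a),p,Q)\,q^0(dQ)+pv\le g+v(s).$$

Letting $n\to\infty$ gives $T_{q^0}v(s)\le g+v(s)$, a contradiction.

Finitely many of these neighborhoods cover the compact set $\Delta(\mathcal B)$. The property is preserved when $n_0$ increases, so we take the largest of their values of $n_0$. □

### B.2 Exploration and trajectory control

Let $b_u=\max_aW([s_u],a)$, evaluated when $a_u$ is chosen. All entries of $W$ stay in $[0,G]$.

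**Lemma 11.** *Under (2), every epoch $j$ satisfies $\langle w_j,\Delta_j\rangle\ge\sum_ub_u-3GL/n$, where $u$ ranges over its rounds.*

*Proof.* Let $N=|\mathcal C_n||\mathcal A|$. The first batches of the cell-action pairs contribute at most $NmG$ to $\sum_ub_u$. Each later batch contributes at most $m$ times the value written when its predecessor was completed. So

$$\sum_ub_u\le NmG+\frac mn\sum_{I\text{ complete}}r_I+\Big(1-\frac1n\Big)\sum_ub'_u.$$

We have $b'_u=b_{u+1}$ unless round $u$ completes a batch or ends the epoch. At most $m$ batches are completed, so $\sum b'_u\le\sum b_u+(m+1)G$. Rearranging,

$$m\sum_{I\text{ complete}}r_I\ge\sum_ub_u-nG(Nm+m+1)\ge\sum_ub_u-3nGNm.$$

The left side is at most $\langle w_j,\Delta_j\rangle$, and $nNm\le L/n$ by (2). □

**Proposition 12.** *Let $0<g<\Gamma$. There are $k_0,c_3,c_4>0$ such that, for $k\ge k_0$ and every environment of $\mathrm{Env}(\mathcal U)$, with probability at least $1-c_32^ke^{-c_4m}$ every epoch $j$ of phase $k$ satisfies $\langle w_j,\Delta_j\rangle\ge gL$.*

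*Proof.* Choose $\epsilon>0$ with $g+5\epsilon<\Gamma$, and apply Lemma 10 at the level $g+5\epsilon$. Put $\bar g=g+2\epsilon$. Choose $k_0$ so that, in every phase $k\ge k_0$:

- (2) holds, $n\ge n_0$, $G\ge\bar g$ and $3G/n\le\epsilon$;
- every $v\in\mathcal V$ varies by at most $\epsilon$ on each cell and has $\|v\|_\infty\le\epsilon n$.

*Concentration.* The family $\mathcal F=\{f_{Q,\lambda}:Q\in\mathcal Q,\lambda\in\Lambda_{n_0}\}\cup\mathcal V$ is compact in $C(\mathcal X\times\mathcal Y)$ and does not depend on $k$. Let $\mathcal E_k$ be the event that

$$\frac1m\sum_{u\in I}\big[\varphi(x_u,y_u)-p_u\varphi(x_u,\cdot)\big]\ge-\epsilon\tag{9}$$

for all $\varphi\in\mathcal F$ and all complete batches $I$ of phase $k$.

Index batches by their first round, which has $2^k$ possible values. Whether round $u$ belongs to the batch with a given index is $\mathcal G_u$-measurable. So the sum in (9) is a martingale with at most $m$ bounded nonzero increments. Apply the Azuma–Hoeffding inequality at deviation $\epsilon/2$ to each member of a finite $\epsilon/4$-net of $\mathcal F$. A union bound gives $\mathbb P(\mathcal E_k^c)\le c_32^ke^{-c_4m}$. From now on we argue pathwise on $\mathcal E_k$.

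*A certificate for the epoch.* Fix an epoch $j$. Every conflicting pair has a member in $\mathrm{Alt}$, since $\pi^\star$ is not greedy for both. Select one such member from each pair of $\mathcal N_n$, and let $q\in\Delta(\mathcal B)$ be the image of $w_j$. Scores are nonnegative and $\Lambda_{n_0}\subseteq\Lambda_n$, so

$$r_I\ge\int\max_{\lambda\in\Lambda_{n_0}}\frac1m\sum_{u\in I}f_{Q,\lambda}(x_u,y_u)\,q(dQ).$$

Let $v\in\mathcal V$ be the function that Lemma 10 gives for $q$. In each cell $C$ fix a point $s_C$, let $a_C$ be its action from that lemma, and write $v(C)=v(s_C)$.

Consider a complete batch $I$ at $(C,a_C)$, and put $\bar v_I=\frac1m\sum_{u\in I}v([s_{u+1}])\le0$. Apply (8) to the states $s_u$ and laws $p_u$, $u\in I$. The two uses of (9) and the variation of $v$ on cells cost $3\epsilon$ in total. This gives

$$r_I+\bar v_I\ge\bar g+v(C).\tag{10}$$

*Optimism.* We claim that $W(C,a_C)\ge\bar g+v(C)/n$ for all $C$ throughout the epoch. It holds initially, because $G\ge\bar g$ and $v\le0$. Suppose it holds until a batch $I$ at $(C,a_C)$ is completed. Then $b'_u\ge\bar g+v([s_{u+1}])/n$ for all $u\in I$. Using $\bar v_I\le0$ and then (10), the new value is at least

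$$\frac{r_I}n+\Big(1-\frac1n\Big)\Big(\bar g+\frac{\bar v_I}n\Big)\ge\frac{r_I+\bar v_I}n+\Big(1-\frac1n\Big)\bar g\ge\bar g+\frac{v(C)}n.$$

This proves the claim. Hence $b_u\ge g+\epsilon$ in every round, and Lemma 11 gives $\langle w_j,\Delta_j\rangle\ge gL$. □

### B.3 Evidence growth

*Proof of Theorem 2.* Choose $g'\in(g,\Gamma)$ and an integer $b$ with $(1-2^{-b})g'>g$.

In phase $k$, Hoeffding's lemma gives

$$\log\langle w_j,e^{-\eta\Delta_j}\rangle\le-\eta\langle w_j,\Delta_j\rangle+\eta^2G^2L^2/8.$$

By (4), the left sides telescope. So for every $J\le2^k/L$ and every pair in $\mathcal N_n$,

$$\sum_{j\le J}\Delta_j(Q,Q')\ge\sum_{j\le J}\langle w_j,\Delta_j\rangle-\frac{\log|\mathcal N_n|}\eta-\frac{\eta JG^2L^2}8\ge\sum_{j\le J}\langle w_j,\Delta_j\rangle-\frac{2G}n2^k.$$

The last step uses (2) and $mL\le2^k$. By (3), passing from the net to an arbitrary conflicting pair costs at most $4/n$ per round.

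Let $t_k$ be the number of rounds of phase $k$ up to time $t$. On the event of Proposition 12 at level $g'$, that phase contributes at least

$$g't_k-g'L-(2G+4)2^k/n=g't_k-o(2^k)$$

to $S_t(Q)+S_t(Q')$, for every conflicting pair.

The last $b+1$ phases begun by time $t$ contain at least $(1-2^{-b})t$ of the first $t$ rounds. In each of them, $m$ is at least a constant multiple of $t^{1/3}$. Earlier phases contribute nonnegatively. Since $\pi^\star$ is the only greedy policy of $Q^\star$, every $Q\in\mathrm{Alt}$ conflicts with $Q^\star$. On the intersection of these $b+1$ events, therefore,

$$\mathsf T(t)+S_t(Q^\star)\ge(1-2^{-b})g't-o(t),$$

with a deterministic remainder.

By Lemma 8, $S_t(Q^\star)\le t^{1/3}+\mathrm{pen}_t$ except with probability $e^{-t^{1/3}}$. Since $\mathrm{pen}_t=o(t)$, a union bound proves the theorem for all $t$ beyond a threshold that does not depend on the environment. Increasing $c_1$ covers smaller $t$. □

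## C Gibbs contraction and stopping guarantees

### C.1 Contraction and test-based stopping

*Proof of Corollary 3.* Resolutions up to time $t$ are at most $t^{1/6}$. By (3), $S_t(Q)\le S_t(Q^\star)+2t^{1/6}$ whenever $\|Q-Q^\star\|_\infty\le1/t$. Restricting the normalizing integral to this ball gives

$$-\log\Pi_t(\mathrm{Alt})\ge\mathsf T(t)-S_t(Q^\star)-o(t).$$

By Lemma 8, $S_t(Q^\star)=o(t)$ almost surely. By Theorem 2 and the Borel–Cantelli lemma, $\liminf_t\mathsf T(t)/t\ge\Gamma$ almost surely. □

*Proof of Theorem 4.* Suppose the environment is consistent with $Q$. By Lemma 8, with probability at least $1-\delta$ we have $Q\in C_t(\delta)$ for all $t$. Any returned policy is then greedy for $Q$.

If $t\ge\log(1/\delta)/g$ and $\mathsf T(t)-\mathrm{pen}_t>gt$, then $C_t(\delta)$ contains no alternative, so $\tau_\delta\le t$. Theorem 2 gives

$$\mathbb E[\tau_\delta]\le\frac{\log(1/\delta)}g+1+\sum_{t\ge1}c_1e^{-c_2t^{1/3}}.\qquad\square$$

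### C.2 The converse

**Lemma 13 (A least favorable MDP).** *Suppose $\Gamma<\infty$. There are $q\in\Delta(\mathcal B)$, a Borel kernel with $P_x\in\mathcal U(x)$, an l.s.c. function $h:\mathcal S\to[0,\infty]$, and a state $s_0$ with $h(s_0)=0$, such that*

$$\ell_q(x,P_x)+P_xh\le\Gamma+h(s)\qquad\text{for all }x=(s,a).\tag{11}$$

*Proof.* By (F2), the function of $q$ minimized in (5) is a supremum of l.s.c. functions. Let $q$ attain its minimum.

On nonnegative l.s.c. functions, define $Fv=(T_qv-\Gamma)_+$. By (F2), $F$ preserves this class. It is monotone. By monotone convergence and (F1), $v_i\uparrow v$ implies $T_qv_i\uparrow T_qv$. Hence $F^i0$ increases to an l.s.c. function $h$ with $h=Fh$.

To find a zero of $h$, we regularize $F$. With $d$ the metric of $\mathcal S$, put

$$F_Nv(s)=\min\Big\{N,\ \min_{s'}\big[(T_qv(s')-\Gamma-1/N)_++N\,d(s,s')\big]\Big\}.$$

Each $F_Nv$ is continuous and nonnegative, and it is nondecreasing in $v$ and in $N$. By (F1), $v_N\uparrow v$ implies $F_Nv_N\uparrow Fv$. By induction on $i$, $F_N^i0\uparrow F^i0$ as $N\to\infty$.

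Suppose that $F^i0$ has no zero. By (F1), the continuous function $v=F_N^i0$ is everywhere positive for some $N$. The iterates of $F_N$ from $0$ are nondecreasing, so

$$0<v\le F_Nv\le(T_qv-\Gamma-1/N)_+.$$

Thus $T_qv-v\ge\Gamma+1/N$ everywhere, which contradicts the choice of $q$.

The sets $\{F^i0=0\}$ are therefore nonempty, compact and nested. Any common point $s_0$ has $h(s_0)=0$. Finally, $h=Fh$ gives $T_qh\le\Gamma+h$, and (F2) provides Borel minimizers $P_x$ in $T_qh$. □

Summing (11) along a trajectory of $P$ gives, for any policy and any bounded stopping time $\tau$,

$$\mathbb E\sum_{t\le\tau}\ell_q(x_t,P_{x_t})+\mathbb Eh(s_{\tau+1})\le h(s_1)+\Gamma\,\mathbb E[\tau].\tag{12}$$

By Fatou's lemma, this extends to integrable $\tau$.

*Proof of Theorem 5.* The lower bound is trivial if $\Gamma=\infty$. Otherwise take $q,P,h,s_0$ from Lemma 13, fix an initial state, and assume $\mathbb E_P[\tau]<\infty$. Let $\mathcal E_T=\{\tau\le T,\hat\pi=\pi^\star\}$. Since $P$ is consistent with $Q^\star$, we have $\lim_T\mathbb P_P(\mathcal E_T)\ge1-\delta$.

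Fix $Q\in\mathcal B$. Relative entropy is jointly l.s.c. So Lemma 9(c) and (F2) give an MDP $P'$, consistent with $Q$, such that $\mathrm{KL}(P_x\|P'_x)=K(x,P_x,Q)$ for all $x$.

We claim that $\mathbb P_{P'}(\mathcal E_T)\le\delta$. Take $Q_i\in\mathrm{Alt}$ with $\epsilon_i=\|Z_{Q_i}-Z_Q\|_\infty\to0$, and let $c=\min_{x,\pm}(\kappa-z_Q^\pm(x))>0$. Let $y^\pm$ minimize $\pm Z_Q(x,\cdot)$; these points can be chosen independently of $x$.

Wherever $\pm P'_xZ_{Q_i}(x,\cdot)$ exceeds $\kappa$, it does so by at most $\epsilon_i$, while $\pm Z_{Q_i}(x,y^\pm)\le\kappa-c+\epsilon_i$. For large $i$, mixing $P'_x$ with $\delta_{y^\pm}$, with weight at most $\epsilon_i/(c-\epsilon_i)$, brings this mean to exactly $\kappa$. The resulting MDP is consistent with $Q_i$, so it gives $\mathcal E_T$ probability at most $\delta$. By coupling, $\mathbb P_{P'}(\mathcal E_T)\le\delta+T\epsilon_i/(c-\epsilon_i)$. Letting $i\to\infty$ proves the claim.

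The chain rule and data processing, applied to the trajectory stopped at $\tau\wedge T$, give

$$\mathbb E_P\sum_{t\le\tau}K(x_t,P_{x_t},Q)\ge\liminf_T\mathrm{kl}\big(\mathbb P_P(\mathcal E_T),\mathbb P_{P'}(\mathcal E_T)\big)\ge\mathrm{kl}(1-\delta,\delta).$$

Integrating against $q$ and using (12), we obtain

$$\mathrm{kl}(1-\delta,\delta)\le h(s_1)+\Gamma\,\mathbb E_P[\tau].$$

Taking $s_1=s_0$ proves the bound. If $P$ is finite with diameter $D$, apply (12) from $s_0$ to the fastest policy for reaching $s$, stopped on arrival. This gives $h(s)\le\Gamma D$ for every $s$. The limit follows from Theorem 4 and $\mathrm{kl}(1-\delta,\delta)\sim\log(1/\delta)$. □

### C.3 Comparison with stationary rates

*Proof of (6).* First replace $K$ by $K_n$. In a finite communicating MDP, $\sup_v\min_s(T_qv-v)$ equals the optimal average reward $\max_{\omega\in\Omega}\omega\ell_q$. Indeed, a solution of the average-reward optimality equation gives "$\ge$". A stationary law of a policy attaining $T_qv$ gives "$\le$". The minimax theorem then yields (6) for $K_n$. Let $n\to\infty$ and apply (F1) to each minimum, with $0\cdot\infty=0$. □

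*Proof of Corollary 6.* Represent each state by its features $(\phi(s,a))_a$, and let $\mathcal S$ be the closure of these vectors. The mean reward of $M$ and the law of the next feature vector are linear in $\phi(s,a)$. They therefore extend to $\mathcal S$, the latter continuously in total variation. The Bellman equation and the positive action gap extend by continuity.

Let $\mathcal Q$ consist of the $Q_\theta$, $\theta\in\Theta$, with $\|Q_\theta\|_\infty\le\sigma$ and $z^\pm_{Q_\theta}\le\zeta$. This class is compact and contains $Q^\star$. Let $\mathcal U(x)$ consist of the laws satisfying the two perturbation bounds. This defines an uncertainty set, because total variation is jointly l.s.c.

Write $e_Q(x)$ for the mean Bellman residual under $M$. For $p\in\mathcal U(x)$,

$$\Big|pZ_Q(x,\cdot)-\frac{e_Q(x)}{2\sigma}\Big|\le\frac{2\zeta+2\gamma\sigma\zeta}{2\sigma}=\zeta.$$

So Assumption A holds with $\kappa=\zeta$. By Theorem 4, it remains to bound $\Gamma$ from below.

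Fix $q\in\Delta(\mathcal B)$. By Lemma 9(b), for all $p\in\mathcal U(x)$,

$$\ell_q(x,p)\ge u(x):=\int2\Big(\frac{|e_Q(x)|}{2\sigma}-2\zeta\Big)_+^2q(dQ)\in[0,2].$$

The triangle inequality in $L^2(\omega)$, continuity of $e_Q$ in $Q$, and (1) give

$$\sup_{\omega\in\Omega}\omega u\ge\big(\sqrt{\Gamma^\star}-\sqrt8\,\zeta\big)_+^2.$$

For $\beta\in(0,1)$, let $v\in C(\mathcal S)$ solve $v=\max_a[u+\beta Mv]$. Its oscillation is at most $H$:

- Under mixing, on the original state space $v$ is the discounted value of a stationary policy. Its expected reward after $t$ steps differs between two initial states by at most $4C_{\rm mix}\rho^t$. The bound extends to $\mathcal S$ by density.
- In the communicating case, travelling to a maximizer of $v$ gives $v\ge(1-(1-\beta)D)\max v\ge\max v-2D$.

Integrating $u\le v-\beta Mv$ against any $\omega\in\Omega$ gives $(1-\beta)\max v\ge\omega u$. Also $pv\ge Mv(x)-H\zeta$ for $p\in\mathcal U(x)$. Therefore

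$$T_qv\ge\max_a[u+Mv]-H\zeta\ge v+(1-\beta)\min v-H\zeta\ge v+\omega u-(1-\beta)H-H\zeta.$$

Take the supremum over $\omega$, let $\beta\uparrow1$, and take the infimum over $q$. □

## D The cost of pooling

*Proof of Proposition 7.* Let $k=2^l$, $\gamma=0$ and $\kappa=1/8$. Consistency then means that conditional mean rewards are within $1/4$ of $Q$.

*The instance.* The states are a hub $o$ and the pairs $(j,i)\in[k]^2$. At the hub, action $0$ pays $1/8$ and stays there. Action $j\in[k]$ pays $0$ and moves to $(j,i)$ with $i$ uniform.

State $(j,i)$ has a single action, which returns to the hub and pays $\pm1$ with mean $\mu_{ji}$. The set $\mathcal U$ allows any $\mu_{ji}\in[-\frac14,\frac14]$, except that $\mu_{jj}=\frac14$.

The candidates are $Q_0=Q^\star,Q_1,\dots,Q_k$, where $Q_h(o,a)=\frac18\mathbf 1\{a=h\}$ and

$$Q_h(j,i)=\begin{cases}-1/2&\text{if }j=h,\\ +1/2&\text{if }i=h\ne j,\\ 0&\text{otherwise.}\end{cases}$$

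Assumption A and nondegeneracy hold, and all candidates conflict with one another.

*The optimal rate.* We show that $\Gamma\ge1/(32k)$. We may assume $\Gamma<\infty$ and take $q,P$ from Lemma 13. Let $j$ maximize $q_j$, and put $z_i=\mu_{ji}+\frac14\in[0,\frac12]$, so that $z_j=\frac12$. By Lemma 9(b), a two-round excursion with action $j$ collects expected reward $\ell_q$ of at least

$$\frac1{2k}\sum_i\Big[q_jz_i^2+q_i\big(\tfrac12-z_i\big)^2\Big]\ge\frac1{2k}\sum_i\frac{q_i}8=\frac1{16k}.$$

Repeating this excursion in (12) gives $\Gamma\ge1/(32k)$.

*The adversary.* Let $N=\lfloor k\log(1/\delta)/3\rfloor$. Continue the algorithm arbitrarily after it stops. Use stages $r=0,\dots,l-1$, each consisting of $N$ hub actions and the excursions they start. The adversary keeps nested sets $B_r$ of size $k/2^r$, with $B_0=[k]$.

In stage $r$ it sets $\mu_{ji}=\frac14$ if $i\in B_r\cup\{j\}$, and $\mu_{ji}=-\frac14$ otherwise. It then lets $B_{r+1}$ be the half of $B_r$ that was played least during that stage. The single element $h$ of $B_l$ is thus played at most $2N/|B_r|$ times in stage $r$.

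Let $\delta\downarrow0$ with $k$ fixed. By Kolmogorov's maximal inequality, with probability tending to one, all visit counts and reward sums of each stage stay within $O(N^{2/3})$ of their compensators. Work on this event, at any time $t\le lN$.

For $\mu'\in[-\frac14,\frac14]$ allowed by $Q$ at a state $(j,i)$, Lemma 9(a) and $\mathrm{KL}\le\chi^2$ bound the contribution of that state to $\mathsf L_t(Q)$ by

$$\frac{16}{15}\,\frac{\Sigma^2}{N_t(j,i)},\qquad\Sigma=\sum_{\text{visits to }(j,i)}(R_u-\mu').$$

The function $\Sigma^2/N'$ is Lipschitz on the cone $|\Sigma|\le2N'$. So replacing both arguments by their compensators costs $O(N^{2/3})$. The hub contributes zero.

For $Q^\star$, take $\mu'$ to be the average conditional mean at each state. This gives $\mathsf L_t(Q^\star)=O(N^{2/3})$. The same choice works for $Q_h$ at the states $(j,i)$ with $j\ne h$, because $\mu_{jh}=\frac14$ throughout.

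At the states $(h,i)$, take $\mu'=-\frac14$. Let $n_r\le2N/|B_r|$ count the plays of $h$ in stage $r$ up to time $t$, and let $\bar n=\sum_rn_r$. We may assume $\bar n>0$. Up to $O(N^{2/3})$, the count at $(h,i)$ is $\bar n/k$ and $\Sigma=\frac1{2k}\sum_rn_r\mathbf 1\{i\in B_r\}$. Since $\sum_{r\le r'}n_r\le4N/|B_{r'}|$,

$$\sum_i\Big(\sum_rn_r\mathbf 1\{i\in B_r\}\Big)^2\le2\sum_{r'}n_{r'}|B_{r'}|\sum_{r\le r'}n_r\le8N\bar n.$$

Hence, for small $\delta$,

$$\mathsf L_t(Q_h)\le\frac{32N}{15k}+O(N^{2/3})<\log(1/\delta).$$

The conflicting candidates $Q^\star$ and $Q_h$ both stay below the threshold. So a pooled algorithm has $\tau>lN$ with probability tending to one. The lower limit in Proposition 7 is therefore at least $lk/3\ge l/(96\,\Gamma)$. □
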